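# The Most Sensitive Component of a Directed Graphical Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Birmpa, Feng, Katsoulakis and Rey-Bellet stress test a Bayesian network one component at a time: a conditional distribution moves within a Kullback–Leibler ball of radius $\eta$ and may acquire new parents. The components are ranked by the resulting sensitivity indices, and the top ones are corrected. We ask how small the top index can be. For $n$ vertices, $\eta\le1$ and an event of probability $p\le 1/2$, we prove that it is at least of order $\sqrt\eta\,p\log(1/(\delta p))/n$, where $\delta$ is the fraction of pairs of vertices with a common ancestor. This order is sharp in all four parameters. The bound needs no assumption on degrees, alphabets, mixing or monotonicity, and it extends the Kahn–Kalai–Linial theorem from independent variables to all Bayesian networks. Unlike the classical theorem, it fails for bounded functions arbitrarily close to an indicator, already on disjoint paths of length $O(\log^* n)$.

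## 1. Introduction

A Bayesian network $\{G,P\}$ consists of a directed acyclic graph $G$ on $V=\{1,\dots,n\}$ and a law

$$P(dx)=\prod_{i\in V}P(dx_i\mid x_{\pi_i}),$$

where $\pi_i$ is the set of parents of $i$. The conditional probability distributions (CPDs) typically come from different data sources, and any of them may be wrong.

To measure the effect on a quantity of interest (QoI) $f$, Birmpa, Feng, Katsoulakis and Rey-Bellet [5] introduce the ambiguity set $\mathcal D_l^\eta$. It contains the Bayesian networks $Q$ that have the CPDs of $P$ at all vertices except $l$. At $l$ the parents may change, and the Kullback–Leibler (KL) divergence must satisfy $R(Q_{l|\pi_l^Q}\|P_{l|\pi_l})\le\eta$ for all values of the parents. The *model sensitivity indices* and their range are

$$I^\pm(f,P;\mathcal D_l^\eta)=\underset{Q\in\mathcal D_l^\eta}{\sup/\inf}\ \mathbb E_Q[f]-\mathbb E_P[f],\qquad W_l(\eta)=I^+-I^-.$$

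**A. Must some component be sensitive?** The procedure of [5] corrects components until every index is below a tolerance. This raises a question that precedes any choice of CPDs: how small can $\max_lW_l(\eta)$ be, and what feature of the graph decides it?

Consider an event of probability $1/2$. For $n$ independent fair bits and no edges, the Kahn–Kalai–Linial (KKL) theorem [13] forces an index of order $\sqrt\eta\log n/n$. With edges one can do better. Let a root select one of its $n-1$ children uniformly, let the children be fair bits, and let $f$ be the selected bit. The root has index zero, since it cannot take its own children as parents. Each child has index of order $\sqrt\eta/n$.

The example also shows why one cannot write the network as a function of independent noises and apply KKL. The noise at the root has a large influence, which cancels when the descendants are averaged out.

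**B. Mathematical results.** Call $i$ and $j$ *related*, and write $i\sim j$, if they have a common ancestor. Here each vertex counts as its own ancestor. Set

$$\delta(G)=n^{-2}\,\#\{(i,j):i\sim j\}\in[1/n,1].$$

Theorem 3.1 states that every indicator QoI with variance $\sigma^2>0$ satisfies

$$\max_lW_l(\eta)\ \ge\ \frac{\sqrt\eta\,\sigma^2}{10\,n}\,\log\frac1{\sigma^2\,\delta(G)},\qquad 0<\eta\le1.\tag{1.1}$$

Theorem 4.1 gives matching examples for every $n$, every $\delta$ and every probability down to $2^{-n}$.

Two natural extensions are false. The logarithmic gain is lost for QoIs with values in $[0,1]$ (Theorem 5.1). Also, $\delta(G)$ cannot be replaced by the largest fraction of vertices descending from one vertex (Theorem 5.2).

**C. Consequences for ranking and correctability.** Inequality (1.1) is a floor for the tolerance that corrections can reach on a given graph, at given $\eta$ and $\sigma^2$. A weighted version constrains the ranking itself: if the indices have a bounded sum, the relatives of a single vertex hold a share of that sum which does not decay with $n$.

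**D. Related work.** KKL was extended to arbitrary product spaces in [6], and Keller [14] identified entropy as the optimal notion of influence there. Theorem 3.1(a) contains these results as the case without edges.

For dependent variables, Graham and Grimmett [10] treat increasing events under monotonic measures. Koehler, Lifshitz, Minzer and Mossel [15] treat Markov random fields with bounded degree, bounded marginals and a log-Sobolev inequality, and Hopkins [12] studies high-dimensional expanders. These works condition on a coordinate or change it with the others held fixed, so the cancellation over descendants does not arise.

Closest to our setting is the *online influence* of Chattopadhyay, Gurumukhani, Ringach and Servedio [7], which corresponds to fair bits on one directed path. They prove a Poincaré inequality and show that the order $1/n$ is tight. Thus [7] and [13] are the endpoints $\delta=1$ and $\delta=1/n$ of (1.1).

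Our proof follows an entropy-like functional of the spectrum through successive restrictions. Han [11] uses such an induction for Fourier entropy on the cube, and [8, 16] prove KKL by entropy and martingale arguments. Our functional is adapted to the ancestral sets of $G$, and we use neither hypercontractivity nor a log-Sobolev inequality. The examples borrow the tribes function [3], the shrinking committees of leader election [9], and the random cycles of Benjamini, Schramm and Wilson [4].

**E. Organization.** Section 2 compares the indices with influences. Section 3 proves the lower bound and Section 4 its tightness. Section 5 gives the counterexamples, Section 6 returns to ranking and correctability, and Section 7 lists open questions. Appendix A proves a background lemma.

## 2. Model Sensitivity Indices and Influences

**Notation.** State spaces are standard Borel and QoIs are bounded measurable functions of $X=X_V$. Logarithms are natural, $\mathbb E=\mathbb E_P$, and $\|\cdot\|$ is the $L^2$ norm.

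A set $A\subset V$ is *ancestral* if it contains the parents of its elements. For such $A$, we define $\mathbb E_Af=\mathbb E[f\mid X_A]$ by integrating the CPDs outside $A$. For $B\subset V$, let $N(B)$ be the set of vertices that neither belong to $B$ nor descend from it, and let $N_l=N(\{l\})$. Both $N(B)$ and $N_l\cup\{l\}$ are ancestral. Put

$$F_l=\mathbb E_{N_l\cup\{l\}}f,\qquad g_l=F_l-\mathbb E_{N_l}f,\qquad\beta_l=\mathbb E_{N_l}|g_l|.$$

With the convention $0/0=0$, define the influences

$$m_l=\mathbb E|g_l|,\qquad h_l=\mathbb E\Big[|g_l|\log\Big(1+\frac{|g_l|}{\beta_l}\Big)\Big],\qquad s_l=\mathbb E\big[(\mathbb E_{N_l}g_l^2)^{1/2}\big].$$

For finite state spaces, $\omega_l$ is the expectation over $X_{N_l}$ of $\max F_l-\min F_l$, where $x_l$ ranges over the support of its CPD.

**Lemma 2.1.**

(a) $m_l\log2\le h_l\le s_l$ and $m_l\le s_l$.

(b) $W_l(\eta)\ge\sqrt\eta\,s_l$ for $0<\eta\le1$.

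(c) For finite state spaces, $W_l(\eta)\le\sqrt{2\eta}\,\omega_l$ for all $\eta>0$.

*Proof.* (a) Condition on $X_{N_l}$. Jensen's inequality for the convex function $t\log(1+t)$ gives the first bound. The others follow from $\log(1+t)\le\sqrt t$ and Cauchy–Schwarz.

(b) The modified graph is acyclic exactly when $\pi_l^Q\subset N_l$. Generating first $X_{N_l}$, then $X_l$, then the descendants of $l$, we get

$$\mathbb E_Qf-\mathbb E_Pf=\mathbb E\int g_l(y,X_{N_l})\,Q(dy\mid X_{N_l}).\tag{2.1}$$

Fix $X_{N_l}$, and take integrals and norms under $P_{l|\pi_l}$. Let $u=g_l^+/\|g_l^+\|$. Since $0\le\int u\le1$, the function $1+\sqrt\eta\,(u-\int u)$ is a probability density. Its KL divergence is at most its $\chi^2$-divergence, which is at most $\eta$. It gives the inner integral in (2.1) the value $\sqrt\eta\,\|g_l^+\|$. The same construction with $g_l^-$ gives $-\sqrt\eta\,\|g_l^-\|$. Now use $\|g_l^+\|+\|g_l^-\|\ge\|g_l\|$.

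(c) Apply Pinsker's inequality to the inner integral in (2.1). ∎

**Remark 2.2.** We use $\mathcal D_l^\eta$ as it is defined in [5], with arbitrary new parents. The fuel cell study there considers such an alternative, a new edge between two roots. The closed formula in [5, Section 3], however, conditions only on the ancestors of $l$, so it computes the index when new parents must be ancestors. The two can differ. For independent fair bits and $f=\mathbf 1\{X_1\ne X_2\}$, that formula gives zero while $W_l(\eta)>0$. The same example shows that no bound like (1.1) holds when the parents are fixed.

**Remark 2.3.** In [5] the QoI of a sensitivity index is read at one vertex. A general $f(X)$ takes this form if we add a deterministic sink. The sink has index zero, leaves the other indices unchanged, and increases $\delta(G)$ by at most $2/n$.

We also need a Hoeffding decomposition indexed by ancestral sets. Decompositions over partial orders are classical, see [2], as is the underlying lattice conditional independence [1]. Appendix A gives a proof.

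**Lemma 2.4.** There are unique functions $f_A$, indexed by the ancestral sets, such that $\mathbb E_Af=\sum_{B\subset A}f_B$ for every ancestral $A$. They are linear in $f$ and mutually orthogonal, and $f_A$ depends only on $X_A$.

We set $f_A=0$ when $A$ is not ancestral, and write $\mu(A)=\|f_A\|^2$. An ancestral set lies in $N(B)$ exactly when it is disjoint from $B$. Hence

$$Z(B):=\|f\|^2-\|\mathbb E_{N(B)}f\|^2=\sum_{A:\,A\cap B\ne\emptyset}\mu(A).\tag{2.2}$$

Let $\max A$ denote the set of vertices of $A$ that have no descendant in $A$. The lemma also gives

$$\|g_l\|^2=\sum_{A:\,l\in\max A}\mu(A).\tag{2.3}$$

## 3. A Lower Bound for All Bayesian Networks

For a probability vector $w$ on $V$, let $\delta(w)=\sum_{i\sim j}w_iw_j$, the sum being over ordered pairs. The uniform vector gives $\delta(G)$.

**Theorem 3.1.** Let $\{G,P\}$ be a Bayesian network, and let $f$ take values in $\{0,1\}$ with variance $\sigma^2>0$.

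(a) **Influences.** If $b_l\ge\max\{h_l,m_l\}$ for all $l$, and $w_l=b_l/\sum_jb_j$, then

$$\sum_lb_l\ \ge\ \frac{\sigma^2}{10}\log\frac1{\sigma^2\,\delta(w)}.\tag{3.1}$$

(b) **Model sensitivity indices.** Inequality (3.1) holds whenever $b_l\ge W_l(\eta_l)/\sqrt{\eta_l}$ with $\eta_l\in(0,1]$. In particular, (1.1) holds.

The theorem rests on the following inequality. By (2.2), it says that when the total influence is small, two ancestral sets drawn independently from $\mu$ have a substantial chance of intersecting.

**Theorem 3.2.** If $f$ takes values in $\{-1,1\}$, then

$$\Phi(f):=\sum_{A\ne\emptyset}\mu(A)\log\frac1{Z(A)}\ \le\ 17\sum_lh_l.$$

Terms with $\mu(A)=0$ are zero. All terms are bounded, because $\mu(A)\le Z(A)\le1$.

*Proof.* We use induction on $n$, the case $n=0$ being trivial.

**Step 1: Fixing a root.** Let $a$ be a vertex without parents. Setting $X_a=x$ gives a Bayesian network on $G'=G-a$ and a QoI $f^x$. We mark the associated quantities by a superscript $x$, and write $\mathbb E_x$ for the average over $X_a$.

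For $l\ne a$ we have $a\in N_l$, so $h_l=\mathbb E_xh_l^x$. It therefore suffices to prove

$$\Phi(f)-\mathbb E_x\Phi(f^x)\le17h_a.\tag{3.2}$$

Write $N=N_a$ and $B^+=B\cup\{a\}$. Throughout, $B$ denotes an ancestral set of $G'$. The ancestral sets of $G$ are all the sets $B^+$, together with those $B$ contained in $N$. By uniqueness in Lemma 2.4, $f_B^x=(f_B+f_{B^+})(x,\cdot)$. Consequently,

$$\mathbb E_x\mu^x(B)=\mu(B)+\mu(B^+),\qquad\mathbb E_xZ^x(B)=Z(B).\tag{3.3}$$

Put $\zeta=Z(\{a\})$. The left side of (3.2) equals $\sum_B\Delta_B$, where $\Delta_\emptyset=\mu(\{a\})\log(1/\zeta)$ and, for $B\ne\emptyset$,

$$\Delta_B=\mathbb E_x\big[\mu^x(B)\log Z^x(B)\big]-\mu(B)\log Z(B)-\mu(B^+)\log Z(B^+).$$

If $B\neq\emptyset$ and $Z(B)=0$, then $\Delta_B=0$. We discard these sets.

Since $a$ is a root, $X_a$ and $X_N$ are independent. With $z=x_N$, write

$$F(x,z)=F_a,\qquad H(z)=\mathbb E_Nf,\qquad g=F-H,\qquad\gamma(x)=\mathbb E_z|g(x,z)|.$$

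For $B\subset N$, the function $f_{B^+}(x,\cdot)=f_B^x-f_B$ is the $B$-component of $g(x,\cdot)$ in the network on $N$. Let $v_B(x)$ be its norm. Since $|g|\le2$ and $|F|\le1$,

$$\sum_{B\subset N}v_B(x)^2=\|g(x,\cdot)\|^2\le2\gamma(x),\qquad\mathbb Eg^2=\mathbb E[gF]\le m_a.\tag{3.4}$$

Also $\mathbb E_xv_B^2=\mu(B^+)$.

**Step 2: Two estimates that use $f^2=1$.** A $\pm1$-valued variable with mean $H$ has mean absolute deviation $1-H^2$. Thus

$$\mathbb E_x\gamma=m_a\le\mathbb E|f-H|=1-\|H\|^2=\zeta.$$

Define $\Lambda(x)=\log(1+2\gamma(x)/\zeta)$. If $m_a=0$, then $\Lambda=0$ almost surely. Otherwise $\Lambda\le2\log(1+\gamma/m_a)$.

The function $(u,v)\mapsto u\log(1+u/v)$ is jointly convex, being the perspective of $t\log(1+t)$. Apply Jensen's inequality in $z$ to the pair $(|g(x,z)|,\beta_a(z))$, whose mean is $(\gamma(x),m_a)$. This gives the first estimate,

$$\mathbb E_x[\gamma\Lambda]\le2h_a.\tag{3.5}$$

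Next let $C=N(B^+)$. This set lies in $N$, is ancestral in both graphs, and is disjoint from $B$. Therefore

$$Z^x(B)\le1-\|\mathbb E_CF(x,\cdot)\|^2,\qquad Z(B^+)=1-\|\mathbb E_CH\|^2.$$

We have $|u^2-v^2|\le2|u-v|$ on $[-1,1]$, and $\mathbb E_C$ is an $L^1$ contraction. This gives the second estimate,

$$1-\|\mathbb E_CF(x,\cdot)\|^2\le Z(B^+)+2\gamma(x).\tag{3.6}$$

By (2.2), $Z(B^+)\ge\max\{Z(B),\zeta\}$. Hence, for almost every $x$,

$$\max\{Z^x(B),Z(B)\}\le Z(B^+)\,e^{\Lambda(x)}.\tag{3.7}$$

**Step 3: Sets containing a descendant of $a$.** If $B\not\subset N$, then $\mu(B)=0$. By (3.3) and (3.7),

$$\Delta_B=\mathbb E_x\Big[\mu^x(B)\log\frac{Z^x(B)}{Z(B^+)}\Big]\le\mathbb E_x[\mu^x(B)\Lambda].$$

The total mass of these sets is $\sum_{B\not\subset N}\mu^x(B)=1-\|F(x,\cdot)\|^2$. By (3.6) with $B=\emptyset$, it is at most $\zeta+2\gamma(x)$. Since $\zeta\Lambda\le2\gamma$,

$$\sum_{B\not\subset N}\Delta_B\le2m_a+2\,\mathbb E_x[\gamma\Lambda].\tag{3.8}$$

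**Step 4: Nonempty sets of non-descendants.** Fix $\emptyset\ne B\subset N$ and let $r(x)=Z^x(B)/Z(B)$. By (3.3), $\mathbb E_xr=1$ and

$$\Delta_B=\mathbb E_x[\mu^x(B)\log r]-\mathbb E_x[v_B^2]\log\frac{Z(B^+)}{Z(B)}.$$

Set $\psi(r)=\log r$ for $r\ge1$ and $\psi(r)=2(\sqrt r-1)$ for $r<1$. Then

$$\log r\le\psi(r)\le(r-1)-(\sqrt r-1)^2,\qquad|\psi(r)|\le2|\sqrt r-1|,\qquad\psi(r)\le\log^+r.$$

Expanding the square gives $\mu^x(B)=\mu(B)+2c(x)+v_B^2$, where $|c|\le\sqrt{\mu(B)}\,v_B$. The middle term satisfies

$$2c\,\psi(r)\le4\sqrt{\mu(B)}\,v_B\,|\sqrt r-1|\le\mu(B)(\sqrt r-1)^2+4v_B^2.$$

It follows that

$$\mu^x(B)\log r\le\mu^x(B)\psi(r)\le\mu(B)(r-1)+4v_B^2+v_B^2\log^+r.$$

The first term on the right has mean zero. By (3.7), $\log^+r-\log(Z(B^+)/Z(B))\le\Lambda$. Therefore

$$\Delta_B\le4\,\mathbb E_xv_B^2+\mathbb E_x[v_B^2\Lambda].\tag{3.9}$$

**Step 5: The empty set and summation.** We have $v_\emptyset=|\mathbb E_zg|\le\gamma$. Where $v_\emptyset>0$, the inequality $\log t\le t/e$ gives

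$$\log\frac1\zeta=\log\frac{2v_\emptyset}\zeta+\log\frac1{2v_\emptyset}\le\Lambda+\frac1{5v_\emptyset}.$$

Thus $\Delta_\emptyset\le\mathbb E_x[v_\emptyset^2\Lambda]+m_a/5$. Add this to (3.8) and (3.9), and use (3.4), (3.5) and Lemma 2.1(a):

$$\sum_B\Delta_B\le6.2\,m_a+4\,\mathbb E_x[\gamma\Lambda]\le\Big(\frac{6.2}{\log2}+8\Big)h_a\le17h_a.$$

This proves (3.2). ∎

*Proof of Theorem 3.1.* (a) Let $\mu,Z,\Phi$ refer to $2f-1$, whose influences are twice those of $f$. Then $\sum_{A\ne\emptyset}\mu(A)=4\sigma^2$. By (2.3) and the argument for (3.4),

$$\sum_{A:\,l\in\max A}\mu(A)\le2b_l.$$

In particular $\sum_lb_l>0$.

If ancestral sets $A$ and $A'$ intersect, a common vertex is an ancestor of some $i\in\max A$ and of some $j\in\max A'$. Then $i\sim j$, and so

$$\sum_A\mu(A)Z(A)=\sum_{A\cap A'\ne\emptyset}\mu(A)\mu(A')\le4\sum_{i\sim j}b_ib_j.$$

Theorem 3.2 and Jensen's inequality give

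$$34\sum_lb_l\ \ge\ \Phi\ \ge\ 4\sigma^2\log\frac{\sigma^2}{\sum_{i\sim j}b_ib_j}.$$

With $y=\sigma^{-2}\sum_lb_l$, this reads $8.5\,y+2\log y\ge\log\big(1/(\sigma^2\delta(w))\big)$. Since $2\log y\le y$, (3.1) follows.

(b) By Lemma 2.1, $W_l(\eta_l)/\sqrt{\eta_l}\ge s_l\ge\max\{h_l,m_l\}$. For (1.1), take every $b_l$ equal to $\max_jW_j(\eta)/\sqrt\eta$. ∎

**Remark 3.3 (Product spaces).** Suppose $G$ has no edges, and let $t=\mathbb E_{N_l}f$. Then

$$h_l=\mathbb E\Big[t(1-t)\Big(\log\big(1+\tfrac1{2t}\big)+\log\big(1+\tfrac1{2(1-t)}\big)\Big)\Big],$$

which is at most a constant times the mean binary entropy of $t$. Taking $b_l\equiv\max_jh_j/\log2$ recovers [14, Theorem 2], and hence the theorems of [6, 13].

**Remark 3.4 (One-sided indices).** Suppose the state spaces are finite and every nonzero CPD entry is at least $\alpha$, where $\alpha\le1/2$. Then $|g_l|\le\beta_l/\alpha$, so $h_l\le m_l\log(1+1/\alpha)$. The proof of Lemma 2.1(b) gives $I^+\ge\sqrt\eta\,m_l/2$. Hence (1.1) holds for $I^+$ alone, with $20\log(1+1/\alpha)$ in place of $10$.

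## 4. Tightness

In the examples of this section and the next, the variables are finite and independent, and the edges determine which new parents are allowed. If one wants every CPD to depend on all its parents, let each vertex also record their states. This changes no index.

**Theorem 4.1.** Let $n\ge1$, $\delta\in[1/n,1]$ and $p\in[2^{-n},1/2]$. There are a Bayesian network with $n$ vertices and $\delta(G)\le\delta$, and an indicator $f$ with $p/3\le\mathbb Ef\le p$, such that

$$\max_lW_l(\eta)\le100\,\frac{\sqrt\eta\,p}n\log\frac1{\delta p}\qquad\text{for all }\eta>0.$$

For $\eta\le1$, every network and indicator under these constraints satisfy the reverse inequality with $1/60$ in place of $100$.

*Proof.* The last claim follows from (1.1), since $p/6\le\sigma^2\le p$.

For the construction, put $k(K)=\lceil\log_2(K/p)\rceil$. Let $K$ be the largest integer in $[1,\lceil1/\delta\rceil]$ with $Kk(K)\le n$, and set $k=k(K)$ and $d=\lfloor n/K\rfloor\ge k$. Form $K$ groups of $d$ vertices and leave the other vertices isolated. Each group *reads* $k$ fair bits, as follows.

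- If $d<4k$, there are no edges and each group reads $k$ fixed bits. Then $\delta(G)=1/n$.
- If $d\ge4k$, each group is a root with $d-1$ fair bits as children. The root chooses a uniform $k$-subset of them to be read. Here $(K+1)k(K+1)\le4Kk\le n$, so maximality forces $K=\lceil1/\delta\rceil$. Thus $\delta(G)\le d/n\le\delta$.

Let $f=1$ if some group reads only ones. Since $p/2<K2^{-k}\le p$, we have

$$\mathbb Ef=1-(1-2^{-k})^K\in[p/3,p].$$

A choosing root has $\omega_l=0$, because its group succeeds with probability $2^{-k}$ for every choice. A bit is read with probability at most $4k/d$, and it then matters only if the other $k-1$ bits read by its group are ones. Hence

$$\omega_l\le\frac{4k}d\,2^{1-k}\le\frac{8kp}{Kd}\le\frac{16kp}n.$$

Finally, $k\le\log_2(4/(\delta p))\le3\log_2(1/(\delta p))$, and Lemma 2.1(c) completes the proof. ∎

## 5. Limits of the Lower Bound

### 5.1. Bounded QoIs

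On the discrete cube, Talagrand's inequality [17] extends KKL to bounded real functions. For Bayesian networks, an arbitrarily small $L^1$ perturbation of an indicator can remove the logarithm. Below, $\log^*$ is the iterated logarithm.

**Theorem 5.1.** For every $\varepsilon>0$ there is $C_\varepsilon$ such that the following holds for all large $n$. There are a Bayesian network on $n$ vertices, whose graph is a disjoint union of directed paths of length $O(\log^*n)$, an indicator $f_0$ with $\mathbb Ef_0\in[1/4,1/2]$, and a QoI $f$ with

$$0\le f\le f_0,\qquad\mathbb E[f_0-f]\le\varepsilon,$$

such that all indices of $f$ satisfy $W_l(\eta)\le C_\varepsilon\sqrt\eta/n$.

On the same network, (1.1) gives $f_0$ an index of order at least $\sqrt\eta\log n/n$.

*Proof.* **Step 1: An elimination process.** Fix a large integer $M$. Let $t_0=M$ and $t_{j+1}=\lfloor e^{\sqrt{t_j}/8}\rfloor$, so that $t_{j+1}\ge16t_j$. Given $K>M$, let

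$$L_0=K>L_1>\dots>L_{r-1}=M$$

list $K$ and then all $t_j<K$ in decreasing order. Then $r=O(\log^*K)$ and $L_{k-1}\le e^{\sqrt{L_k}/8}$. Define

$$q_k=(1-L_k^{-1/4})\,L_k/L_{k-1}\quad(1\le k<r),\qquad q_r=1/M.$$

There are $K$ *real* particles. Particle $i$ has a path of independent coins $\xi_{i,1}\to\dots\to\xi_{i,r}$ with $P(\xi_{i,k}=1)=q_k$, and it dies at its first zero. Let $Y_k$ be the number of real particles alive after stage $k$, and let $f_0=\mathbf 1\{Y_r=0\}$.

To define $f$, introduce auxiliary *virtual* particles, which are not vertices of the network. After each stage $k<r$, if fewer than $L_k$ particles of either kind are alive, add virtual ones to bring the total to $L_k$. They pass the later stages independently, with the same probabilities as real particles. Let $f$ be the conditional probability, given all real coins, that no particle of either kind survives stage $r$. Clearly $0\le f\le f_0$.

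**Step 2: Comparison with the indicator.** For $k<r$, let $O_k$ be the event that at some stage $j\le k$ at least $L_j$ particles survive before any are added. Until this first happens, exactly $L_{j-1}$ particles enter stage $j$. By Chernoff's bound, a binomial variable with mean $(1-\theta)L$ reaches $L$ with probability at most $e^{-\theta^2L/2}$. Hence

$$P(O_k)\le\sum_{j\le k}e^{-\sqrt{L_j}/2}\le2e^{-\sqrt{L_k}/2}.\tag{5.1}$$

Each $Y_k$ is binomial with mean at most $L_k$, and

$$\lambda:=\mathbb EY_{r-1}=M\prod_{k=1}^{r-1}(1-L_k^{-1/4})\ge M(1-2M^{-1/4}).$$

Thus $\mathbb Ef_0=(1-\lambda/(MK))^K\in[1/4,1/2]$ for large $M$. Outside $O_{r-1}$, exactly $M-Y_{r-1}$ virtual particles enter the last stage. Therefore

$$\mathbb E[f_0-f]\le P(O_{r-1})+\frac{\mathbb E(M-Y_{r-1})^+}M\le2e^{-\sqrt M/2}+2M^{-1/4}+M^{-1/2},$$

which is at most $\varepsilon$ for large $M$.

**Step 3: The total oscillation is bounded.** Consider $\xi_{i,k}$ with $k<r$. Condition on its non-descendants, which are the earlier coins of $i$ and all coins of the other real particles. Condition also on the virtual coins through stage $k$.

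If $i$ is already dead, the coin has no effect. Suppose that $i$ is alive and that fewer than $L_k$ other particles survive stage $k$. If $i$ dies, exactly one additional virtual particle takes its place. The later coins of $i$ are descendants of $\xi_{i,k}$ and are averaged out, so $i$ and its replacement have the same future law. Again the coin has no effect on the conditional extinction probability.

In the remaining case, $O_k$ occurs for either value of the coin. It follows that $\omega_{i,k}\le P(i\text{ enters stage }k,\ O_k)$. By Cauchy–Schwarz and (5.1),

$$\Omega_k:=\sum_i\omega_{i,k}\le\mathbb E[Y_{k-1}\mathbf 1_{O_k}]\le2L_{k-1}e^{-\sqrt{L_k}/4}\le2e^{-\sqrt{L_k}/8}.$$

For the last stage, $\Omega_r\le\mathbb EY_{r-1}\le M$. So $\sum_k\Omega_k\le M+1$ for large $M$. By symmetry, $\omega_{i,k}=\Omega_k/K$.

**Step 4: Spreading the oscillation evenly.** Let $\bar r$ be the number of stages obtained for $K=n$. Now choose $K=\lfloor n/(2\bar r+1)\rfloor$, so that $r\le\bar r$. Put

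$$c_k=1+\lfloor\bar r\,\Omega_k/(M+1)\rfloor,\qquad\text{so that}\qquad\sum_kc_k\le2\bar r.$$

On each path, replace $\xi_{i,k}$ by $c_k$ consecutive independent copies. Begin the path with a selector that chooses, uniformly and independently for each $k$, the copy to be used. Add isolated vertices to reach $n$.

The joint law of $(f,f_0)$ is unchanged. Selectors have zero oscillation, since the copies are identically distributed descendants. Each copy has oscillation

$$\frac{\Omega_k}{Kc_k}\le\frac{M+1}{K\bar r}\le\frac{6(M+1)}n.$$

Lemma 2.1(c) completes the proof. ∎

### 5.2. Descendants in place of common ancestors

The example in the Introduction has a root that reaches every vertex. One might expect an unbounded gain over $1/n$ as soon as no vertex reaches more than a vanishing fraction of the graph. This is false.

**Theorem 5.2.** For every $\varepsilon>0$ there is a Bayesian network on some number $n$ of vertices, each with at most $\varepsilon n$ descendants, and an event of probability $1/2$ with $\max_lW_l(\eta)\le3\sqrt{2\eta}/n$.

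*Proof.* **Step 1: A partition in which each coordinate is rarely fixed.** We adapt the random cycles of [4]. Fix an integer $k\ge4/\varepsilon$ and a large $T$. Each *site* $(t,i)\in\mathbb Z_T\times\{1,\dots,k\}$ carries a uniform pointer to a site in layer $t+1$ and a uniform label in $\mathbb Z_T$, all independent. Write $x$ for the configuration.

Let $A_t(x)$ be the set of sites reached from layer $t$ in $0,\dots,T-1$ steps. It is closed under the pointers. Every pointer cycle meets layer $t$, so $A_t(x)$ contains all cycles. Let $\tau(x)$ be the sum of the labels on the cycles, and put $A(x)=A_{\tau(x)}(x)$.

If $x'$ agrees with $x$ on $A(x)$, then $A_{\tau(x)}(x')=A(x)$. So $x'$ has the same cycles and the same $\tau$, and $A(x')=A(x)$. Consequently the *cells*

$$c(x)=\{x':x'_{A(x)}=x_{A(x)}\}$$

partition the configurations, and each cell $c$ has a well-defined set $A(c)$.

The variable $\tau$ is uniform and independent of the pointers. Let $U_d$ be the size of the image of a layer after $d$ steps. Then every site $a$ satisfies

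$$P(a\in A(X))=\frac1{kT}\sum_{d=0}^{T-1}\mathbb EU_d.$$

Each step is a constant map with probability $k^{1-k}$, so $\mathbb EU_d\to1$. For large $T$ we obtain $P(a\in A(X))\le2/k$.

**Step 2: The network.** Let $J$ be the number of configurations. The sites are the roots. For each cell $c$, add a selector whose parents are the sites in $A(c)$. Give it $|c|$ fair bits as children, of which it selects one uniformly. Let $f$ be the selected bit of the cell $c(X)$. Then $J\le n\le3J$.

A site $a$ has at most

$$\sum_{c:\,a\in A(c)}2|c|=2J\,P(a\in A(X))\le\varepsilon n$$

descendants. Every other vertex descends from a site, so it has fewer.

Each bit is read with probability $1/J$, so its oscillation is at most $3/n$. Selectors have zero oscillation. For a site $a$, fix its non-descendants. If $a\notin A(x)$ for one value of $x_a$, then all values give the same cell and the same $F_a$. Otherwise the bit that is read descends from $a$ for every value of $x_a$, and $F_a=1/2$ throughout. Hence $\omega_a=0$, and Lemma 2.1(c) applies. ∎

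## 6. Consequences for Ranking and Correctability

Let $f$ be an indicator with variance $\sigma^2>0$, and let all misspecifications be at most $1$.

**Ranking.** Take a common misspecification $\eta$. Write $\sum_lW_l(\eta)=\kappa\sqrt\eta$, and let $w_l=W_l/\sum_jW_j$ be the two-sided version of the shares used in [5, Section 4]. Theorem 3.1(b) gives

$$\max_j\sum_{i\sim j}w_i\ \ge\ \delta(w)\ \ge\ \sigma^{-2}e^{-10\kappa/\sigma^2}.$$

The right side does not involve $n$. A model of bounded total sensitivity therefore cannot spread that sensitivity over many unrelated components.

**Correctability.** Suppose that after some corrections $W_l(\eta_l)\le TOL$ for all $l$. Apply Theorem 3.1(b) to the corrected model with $b_l=TOL/\sqrt{\eta_l}$. This yields the necessary condition

$$TOL\cdot\sum_l\eta_l^{-1/2}\ \ge\ \frac{\sigma^2}{10}\log\frac1{\sigma^2\delta(w)},\qquad w_l\propto\eta_l^{-1/2}.$$

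For given misspecifications, the CPDs enter only through $\sigma^2$.

**Example 6.1.** Consider a dynamic Bayesian network with $K$ sites on a ring, $T$ time slices and nearest-neighbour transitions. Related vertices are fewer than $2T$ sites apart, so $\delta(G)\le4T/K$. If $T\le K^{1-\varepsilon}$, every event of probability $1/2$ has an index of order at least $\varepsilon\sqrt\eta\log n/n$, whatever the state spaces and transition kernels.

## 7. Conclusions

We determined, up to absolute constants, the least possible top sensitivity index of an event in terms of the network size, the misspecification, the probability of the event and the density of pairs with a common ancestor.

The tightness is over all graphs with a given $\delta$, and the optimal value for each individual graph remains open. One case is particularly concrete. If every vertex has fewer than $D$ descendants, then $\delta(G)\le D^2/n$, so the order $\log n/n$ holds for $D\le n^{1/2-\varepsilon}$. By Theorem 5.2, it can fail when $D=o(n)$. We do not know whether $D\le n^{1-\varepsilon}$ suffices. It would also be of interest to find the optimal order for bounded QoIs on paths of a fixed length.

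## Appendix A. Proof of Lemma 2.4

Let $A$ and $C$ be ancestral. Given $X_C$, the variables in $A\setminus C$ are generated by CPDs whose parents lie in $A$. Their conditional law thus depends only on $X_{A\cap C}$, and so $\mathbb E_C\mathbb E_A=\mathbb E_{A\cap C}$.

The required identity forces the recursion $f_A=\mathbb E_Af-\sum_{B\subsetneq A}f_B$. This gives existence, uniqueness, linearity and dependence on $X_A$ alone.

We show by induction on $|A|$ that $\mathbb E_Cf_A=0$ whenever $A\not\subset C$. By the induction hypothesis, the only proper subsets $B$ of $A$ that survive $\mathbb E_C$ are those contained in $A\cap C$. Hence

$$\mathbb E_Cf_A=\mathbb E_{A\cap C}f-\sum_{B\subset A\cap C}f_B=0.$$

If $A\ne C$, we may assume $A\not\subset C$, and then $\mathbb E[f_Af_C]=\mathbb E[f_C\,\mathbb E_Cf_A]=0$. ∎
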